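\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Local and global stability of a Bertrand game with CES demand for every substitutability degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study gradient price adjustment in a Bertrand game with a CES utility function and constant marginal costs. Li and Li obtained local stability conditions for two firms and the substitutability degrees $\alpha=1/2$ and $\alpha=1/3$. We determine the exact stability threshold for every $\alpha\in(0,1)$, any number of firms, and arbitrary costs and speeds, and we rule out Neimark--Sacker bifurcations of the equilibrium. For two firms with identical costs and speeds, we prove that local stability implies global stability, even at the threshold. For arbitrary firms, we give an explicit sufficient condition for global stability. In a duopoly, the period-doubling bifurcation is supercritical if the costs are identical. It is subcritical if $5/7<\alpha<6/7$, the ratio of the speeds is fixed, and the costs are sufficiently unequal. Finally, a marginal increase in $\alpha$ lowers the stability threshold of a duopoly whenever the larger equilibrium revenue share is at most $0.797\ldots$, and this constant is sharp.
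\end{abstract}

\section{Introduction}

The theory of oligopoly goes back to Cournot \cite{Cournot}, whose firms choose quantities, and to Bertrand \cite{Bertrand}, whose firms choose prices. In both settings one may ask whether firms that follow simple rules reach the equilibrium. Puu \cite{Puu} showed that a Cournot duopoly with isoelastic demand can instead be chaotic. For price competition with linear demand, Fanti and Gori \cite{FG} found that stronger substitutability may destabilize the equilibrium. Andaluz and Jarne \cite{AJ} reached a similar conclusion for vertically differentiated goods.

Ahmed et al.\ \cite{AEP} introduced a Bertrand duopoly in which demand comes from a CES utility function and prices move in proportion to marginal profits. They studied it numerically, and Agliari et al.\ \cite{ANP} treated its Cournot counterpart. The closest work to ours is that of Li and Li \cite{LL}, who analyzed the Bertrand model by symbolic computation for the substitutability degrees $\alpha=1/2$ and $\alpha=1/3$. Their Theorems 1--4 give local stability conditions when the two firms have the same cost or the same adjustment speed. For identical costs, they proved that the stability region for $\alpha=1/2$ lies inside that for $\alpha=1/3$, and they showed by example that this can fail for unequal costs. They also reported, from simulations, a Neimark--Sacker bifurcation of the equilibrium.

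The static game is better understood. Existence and uniqueness of CES price equilibria are known; see Milgrom and Roberts \cite{MR} and Nocke and Schutz \cite{NS}. The former paper also proves convergence for a class of adaptive processes. That class does not in general contain gradient adjustment with a fixed step, which can overshoot forever.

In this paper, we allow every $\alpha\in(0,1)$ and obtain the following results.
\begin{enumerate}
\item We find the exact local stability threshold for $n\ge2$ firms with arbitrary costs and speeds (Theorems \ref{thm:sym} and \ref{thm:local}). The eigenvalues are always real, so the Neimark--Sacker bifurcation of the equilibrium reported in \cite{LL} cannot occur.
\item For a duopoly, we determine the direction of the period-doubling bifurcation when the costs are identical. We also do so when the costs are very unequal, the ratio of the speeds is fixed, and $\alpha\neq5/7,6/7$ (Theorem \ref{thm:flip}).
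\item For two firms with identical costs and speeds, local stability is equivalent to global stability (Theorem \ref{thm:global}). This is our main result. For arbitrary firms, we give a sufficient bound on each speed that involves only $\alpha$ and the firm's own cost. Among bounds of this kind, it is optimal within a factor of $8$ (Theorem \ref{thm:globaln}).
\item In a duopoly, substitutability is destabilizing as long as neither firm earns more than about $79.7\%$ of total revenue, and this bound is sharp (Theorem \ref{thm:share}). For any $n$, the stability regions shrink over the whole range of $\alpha$ if and only if all costs are equal (Proposition \ref{prop:nested}).
\end{enumerate}

Several of our tools are borrowed. Jacobians of diagonal-plus-rank-one form are standard in oligopoly theory \cite{BCKS}, and the symmetry that we use reflects the ordinal potential of the game \cite{NS2}. The proof of Theorem \ref{thm:global} combines the method of upper and lower limits \cite{KL} with Cull's idea of enveloping a one-dimensional map by an involution \cite{Cull}. The squeezing argument for Theorem \ref{thm:globaln} is in the spirit of \cite{MR}.

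Section 2 sets up the model. Sections 3 and 4 treat local and global stability, and Section 5 treats the dependence on $\alpha$. Section 6 returns to two simulations of \cite{LL}, and Section 7 concludes. The Appendix proves the estimate behind Theorem \ref{thm:global}.

\section{Model}

There are $n\geq2$ firms. Firm $i$ has marginal cost $c_i>0$ and charges the price $p_i>0$. Consumers spend one unit of income to maximize $q_1^\alpha+\dots+q_n^\alpha$, where $0<\alpha<1$. Put $\beta=\alpha/(1-\alpha)$ and
\[
s_i=\frac{p_i^{-\beta}}{\sum_jp_j^{-\beta}},\qquad z_i=\frac{s_i}{1-s_i}=\frac{p_i^{-\beta}}{\sum_{j\ne i}p_j^{-\beta}}.
\]
Demand is $q_i=s_i/p_i$, so $s_i$ is the revenue share of firm $i$. Its profit is $\Pi_i=(p_i-c_i)s_i/p_i$, and its marginal profit is
\begin{equation}\label{eq:g}
g_i(p)=\frac{\partial\Pi_i}{\partial p_i}=\frac{s_i(1-s_i)}{p_i^2}\bigl[c_i(1+\beta+z_i)-\beta p_i\bigr].
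\end{equation}
With adjustment speeds $k_i>0$, prices evolve by
\begin{equation}\label{eq:map}
p_i(t+1)=p_i(t)+k_i\,g_i(p(t)),\qquad i=1,\dots,n.
\end{equation}
For $n=2$, this is map (3) of \cite{LL}, and we then write $-i$ for the rival of $i$. A prime on a price denotes its value in the next period.

An \emph{equilibrium} is a fixed point in $(0,\infty)^n$. The bracket in \eqref{eq:g} decreases in $p_i$, so such a point is a Nash equilibrium. \emph{Locally stable} means locally asymptotically stable. The equilibrium is \emph{globally stable} if it is locally stable and every orbit starting in $(0,\infty)^n$ stays there and converges to it.

\section{Local Stability}

We first recall the known uniqueness result, with the aggregative argument of \cite{NS}.

\begin{proposition}\label{prop:unique}
Map \eqref{eq:map} has exactly one equilibrium $p^*$. For each $\alpha$, every vector of positive shares with sum $1$ is the equilibrium share vector for suitable costs.
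\end{proposition}

\begin{proof}
The condition $g_i=0$ reads
\begin{equation}\label{eq:foc}
p_i=\frac{c_i(1+\beta+z_i)}{\beta}=c_i\Bigl(1+\frac1{\beta(1-s_i)}\Bigr).
\end{equation}
With these prices, we need $s_ip_i^\beta$ to be independent of $i$ and $\sum_i s_i=1$. Each function $s_i\mapsto s_ip_i^\beta$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$. Hence exactly one common value gives $\sum_i s_i=1$. For the second claim, take $p_i=s_i^{-1/\beta}$ and solve \eqref{eq:foc} for $c_i$.
\end{proof}

In this section and in Section 5, the symbols $p_i,s_i,z_i$ denote equilibrium values. Define
\begin{equation}\label{eq:ab}
a_i=\frac{(1+\beta)c_is_i}{p_i^3},\qquad b_i=\alpha s_iz_ia_i.
\end{equation}
Let $M$ be the symmetric matrix with $M_{ii}=a_i$ and $M_{ij}=-\sqrt{b_ib_j}$ for $i\neq j$. Let $K=\diag(k_i)$, and let $\Lambda$ be the largest eigenvalue of $K^{1/2}MK^{1/2}$.

\begin{proposition}\label{prop:spec}
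The Jacobian matrix $J$ of \eqref{eq:map} at $p^*$ is similar to $I-K^{1/2}MK^{1/2}$, and $M$ is positive definite. Thus all eigenvalues of $J$ are real and less than $1$, and $p^*$ undergoes no fold or Neimark--Sacker bifurcation. It is locally stable if $\Lambda<2$ and unstable if $\Lambda>2$. Moreover,
\begin{equation}\label{eq:bounds}
\max_ik_ia_i\le\Lambda\le\max_ik_ia_i(1+\alpha s_i).
\end{equation}
\end{proposition}

\begin{proof}
Differentiating \eqref{eq:g} and using \eqref{eq:foc}, we get
\[
\frac{\partial g_i}{\partial p_i}=-\frac{\beta s_i(1-s_i)}{p_i^2}\Bigl(1+\frac{c_iz_i}{p_i}\Bigr)=-a_i,\qquad
\frac{\partial g_i}{\partial p_j}=u_iv_j\quad(j\ne i),
\]
where $u_i=\beta c_is_iz_i/p_i^2$ and $v_j=s_j/p_j$. Since $u_iv_i=b_i$, conjugation by $\diag\bigl(\sqrt{v_i/(k_iu_i)}\bigr)$ gives the similarity.

Write $M=\diag(a_i+b_i)-ww^T$ with $w_i=\sqrt{b_i}$. By the Cauchy--Schwarz inequality, $M$ is positive definite if $\sum_i b_i/(a_i+b_i)<1$. This holds because
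\[
\frac{b_i}{a_i+b_i}=\frac{\alpha s_i^2}{1-s_i+\alpha s_i^2}<s_i.
\]
The numbers $k_ia_i$ are the diagonal entries of $K^{1/2}MK^{1/2}$, which gives the lower bound in \eqref{eq:bounds}. The upper bound is Gershgorin's theorem for $\diag(p_i)^{-1}(I-J)\diag(p_i)$. Its $i$th disc has center $k_ia_i$ and radius $k_iu_i(1-s_i)/p_i=\alpha s_ik_ia_i$.
\end{proof}

In particular, $p^*$ depends smoothly on $\alpha$ and the costs, by the implicit function theorem. For $n=2$, we have $b_1b_2=\alpha^2s_1s_2a_1a_2$ and
\begin{equation}\label{eq:Lambda}
\Lambda=\frac12\Bigl(k_1a_1+k_2a_2+\sqrt{(k_1a_1-k_2a_2)^2+4k_1k_2b_1b_2}\Bigr).
\end{equation}

\subsection{The special case of $c_1=c_2$}

\begin{theorem}\label{thm:sym}
Let $n=2$ and $c_1=c_2=c$. The equilibrium $p_1=p_2=c(2-\alpha)/\alpha$ is locally stable if
\[
c^2>\frac{\alpha^3}{8(1-\alpha)(2-\alpha)^3}\Bigl(k_1+k_2+\sqrt{(k_1-k_2)^2+\alpha^2k_1k_2}\Bigr),
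\]
and it is unstable under the opposite strict inequality.
\end{theorem}

\begin{proof}
Here $s_i=1/2$ and $a_i=\alpha^3/[2(1-\alpha)(2-\alpha)^3c^2]$. Substitute these in \eqref{eq:Lambda}.
\end{proof}

The values $\alpha=1/2$ and $\alpha=1/3$ give the thresholds in Theorems 1 and 3 of \cite{LL}. Theorem \ref{thm:flip} will show that the equilibrium is also locally stable in the case of equality.

\subsection{The general case}

\begin{theorem}\label{thm:local}
Let $n\ge2$ and $\varepsilon_i=2/k_i-a_i-b_i$. Then $\Lambda<2$ if and only if at most one $\varepsilon_i$ is nonpositive and
\[
\prod_i\varepsilon_i+\sum_ib_i\prod_{j\ne i}\varepsilon_j>0.
\]
The equilibrium is locally stable for speeds in this set and unstable for speeds outside its closure.
\end{theorem}

\begin{proof}
We have $\Lambda<2$ exactly when $N=2K^{-1}-M=\diag(\varepsilon_i)+ww^T$ is positive definite. Suppose that $\varepsilon_i,\varepsilon_j\le0$ with $i\neq j$. A nonzero vector $x$ supported on $\{i,j\}$ and orthogonal to $w$ then has $x^TNx\le0$.

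Otherwise, $N$ has a positive definite principal submatrix of order $n-1$. It is then positive definite exactly when $\det N>0$, and $\det N$ is the displayed expression. Finally, $\Lambda$ is continuous and homogeneous of degree one in the speeds, so $\Lambda>2$ outside the closure.
\end{proof}

\subsection{The period-doubling bifurcation}

Let $n=2$, and let $P_i$ be the current price of firm $i$ divided by its equilibrium price. Put
\[
\lambda_i=\frac{k_i\beta s_1s_2}{p_i^2},\qquad \eta_i=\frac{s_i}{1+\beta s_{-i}},\qquad
V_i(\theta)=\bigl(s_ie^{-\theta/2}+s_{-i}e^{\theta/2}\bigr)^2.
\]
By \eqref{eq:g} and \eqref{eq:foc}, the map becomes
\begin{equation}\label{eq:norm}
P_i'=P_i-\lambda_i\,\frac{P_i-1+\eta_i(1-e^{-\theta_i})}{P_i^2V_i(\theta_i)},\qquad \theta_i=\beta\ln\frac{P_i}{P_{-i}}.
\end{equation}
Fix speeds with $\Lambda=2$. Then $\lambda_i<\lambda_i(1+\beta\eta_i)=k_ia_i\le2$. An eigenvector $(\chi_1,-\chi_2)$ for the eigenvalue $-1$ satisfies $(2/\lambda_i-1)\chi_i=\beta\eta_i(\chi_1+\chi_2)$. We can therefore normalize it so that
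\begin{equation}\label{eq:chi}
\chi_i=\frac{\eta_i\lambda_i}{2-\lambda_i}>0,\qquad\beta(\chi_1+\chi_2)=1.
\end{equation}

Now multiply both speeds by $\sigma$ near $1$. One eigenvalue is $-(1+\nu)$ with $\nu=2(\sigma-1)$, and the other lies in $(-1,1)$. By the center manifold and flip normal form theorems \cite[Chapters 4 and 5]{Kuz}, the map reduces on an attracting invariant curve, in a smooth coordinate, to
\[
\xi\mapsto-(1+\nu)\xi+\kappa(\nu)\xi^3+O(\xi^4).
\]
Its small 2-cycles form a smooth branch $\nu=\kappa(0)\xi^2+O(\xi^3)$. If $\kappa(0)>0$, the bifurcation is \emph{supercritical}: the equilibrium is locally stable at $\sigma=1$, and a stable 2-cycle appears for $\sigma>1$. If $\kappa(0)<0$, it is \emph{subcritical}: the equilibrium is unstable at $\sigma=1$, and an unstable 2-cycle exists for $\sigma$ slightly below $1$.

\begin{lemma}\label{lem:C}
Let $\delta_i=s_i-s_{-i}$ and
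\begin{align*}
r_i&=\tfrac32\chi_i^2+(2\eta_i-\delta_i)\chi_i+\eta_i(\tfrac12-\delta_i),\qquad
\bar\mu_i=\frac{\beta(r_i-r_{-i})}{1+\beta\eta_1+\beta\eta_2},\qquad \bar m_i=r_i-\eta_i\bar\mu_i,\\
E_i&=2\bar m_i-\delta_i\bar\mu_i+2\chi_i^2-2\delta_i\chi_i+\tfrac14(1+\delta_i^2).
\end{align*}
Then $\kappa(0)$ has the sign of $C=C_1+C_2$, where
\[
C_i=\chi_i\Bigl[\Bigl(1+\frac{\chi_i}{\eta_i}\Bigr)E_i+\bar m_i+\bar\mu_i+\frac{\chi_i^2-1}{6}\Bigr].
\]
\end{lemma}

\begin{proof}
Write a small 2-cycle as $(P_1,P_2)=(e^{m_1\pm h_1},e^{m_2\mp h_2})$. Put $\tau=\beta(h_1+h_2)$ and $\mu_i=\beta(m_i-m_{-i})$. Then $\tau$ is a smooth coordinate on the branch, $h_i=\chi_i\tau+O(\tau^2)$, and both $m_i$ and $\sigma-1$ are $O(\tau^2)$. By \eqref{eq:norm}, the cycle equations are
\begin{equation}\label{eq:cycle}
e^{m_i\pm h_i}-1+\eta_i\bigl(1-e^{-\mu_i\mp\tau}\bigr)=\pm\frac{2e^{m_i}\sinh h_i}{\sigma\lambda_i}\,e^{2m_i\pm2h_i}V_i(\mu_i\pm\tau).
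\end{equation}
Here $V_i(\theta)=1-\delta_i\theta+\frac14(1+\delta_i^2)\theta^2+O(\theta^3)$. Average the two equations and use $2\chi_i/\lambda_i=\chi_i+\eta_i$. This gives
\[
m_i+\eta_i\mu_i=\bigl[\tfrac12(\eta_i-\chi_i^2)+(\chi_i+\eta_i)(2\chi_i-\delta_i)\bigr]\tau^2+O(\tau^3)=r_i\tau^2+O(\tau^3).
\]
Hence $m_i=\bar m_i\tau^2+O(\tau^3)$ and $\mu_i=\bar\mu_i\tau^2+O(\tau^3)$. Next, subtract the two equations \eqref{eq:cycle} and divide by $2e^{m_i}\sinh h_i$:
\[
1+\frac{\eta_i\tau}{h_i}\Bigl[1-\Bigl(\bar m_i+\bar\mu_i+\frac{\chi_i^2-1}6\Bigr)\tau^2\Bigr]=\frac{2}{\sigma\lambda_i}(1+E_i\tau^2)+O(\tau^3).
\]
It follows that $\eta_i\sigma\lambda_i/(2-\sigma\lambda_i)=h_i/\tau+C_i\tau^2+O(\tau^3)$. Summing over $i$, we obtain
\[
\sum_i\frac{\eta_i\sigma\lambda_i}{2-\sigma\lambda_i}=\frac1\beta+C\tau^2+O(\tau^3).
\]
The left side equals $1/\beta$ at $\sigma=1$ and has positive derivative in $\sigma$. Comparison with $\nu=\kappa(0)\xi^2+O(\xi^3)$ proves the claim.
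\end{proof}

\begin{theorem}\label{thm:flip}
Let $n=2$, and consider the bifurcation at $\Lambda=2$.
\begin{enumerate}
\item If $c_1=c_2$, it is supercritical for every $\alpha$ and every ratio $k_1/k_2$.
\item Fix $\alpha$ and $k_1/k_2$. For all sufficiently small $c_1/c_2$, it is subcritical if $5/7<\alpha<6/7$ and supercritical if $\alpha\notin[5/7,6/7]$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $c_1=c_2$, then $\delta_i=0$ and $\eta_1=\eta_2$. So $r_1$ and $r_2$ are values of one positive increasing function at $\chi_1$ and $\chi_2$, which gives $\sum_i\chi_i\bar\mu_i\ge0$. Each $\bar m_i$ is a convex combination of $r_1$ and $r_2$, so $\bar m_i>0$ and $E_i>1/4$. Thus $C>(\frac14-\frac16)(\chi_1+\chi_2)>0$.

For the second part, \eqref{eq:foc} gives
\[
\frac{c_1}{c_2}=\Bigl(\frac{s_2}{s_1}\Bigr)^{1+1/\beta}\frac{1+\beta s_1}{1+\beta s_2}.
\]
As $c_1/c_2\to0$, we therefore have $s_2\to0$, $\eta_2\to0$ and $\eta_1,\delta_1\to1$. Also $\lambda_2\to0$, since $\lambda_1<2$ and $\lambda_2/\lambda_1=(k_2/k_1)(s_2/s_1)^{2/\beta}$. By \eqref{eq:chi}, $\chi_2/\eta_2\to0$ and $\chi_1\to1/\beta$. Consequently, $r_2\to0$, $C_2\to0$, and
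\[
r_1\to\frac{(3-\beta)(1+\beta)}{2\beta^2},\quad\bar\mu_1\to\frac{3-\beta}{2\beta},\quad \bar m_1\to\frac{3-\beta}{2\beta^2},\quad E_1\to\frac{(2-\beta)(5-2\beta)}{2\beta^2}.
\]
Substitution yields
\[
C\to\frac{(1+\beta)(2\beta-5)(\beta-6)}{6\beta^4}.
\]
The roots $\beta=5/2$ and $\beta=6$ correspond to $\alpha=5/7$ and $\alpha=6/7$.
\end{proof}

\section{Global Stability}

In the subcritical case, a 2-cycle coexists with a locally stable equilibrium. So local stability does not always imply global stability. We show that it does for two identical firms.

Both proofs in this section use the following standard fact. If an orbit stays in a compact subset of $(0,\infty)^n$, then its set $\Omega$ of limit points is nonempty and compact, and the map sends $\Omega$ onto itself.

\subsection{The special case of $c_1=c_2$}

\begin{theorem}\label{thm:global}
Let $n=2$, $c_1=c_2=c$, and
\[
k^*=\frac{8(1-\alpha)(2-\alpha)^3}{\alpha^3(2+\alpha)}\,c^2.
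\]
If $k_1,k_2\le k^*$, the equilibrium is globally stable. In particular, for $k_1=k_2=k$, local stability, global stability, and the inequality $k\le k^*$ are equivalent.
\end{theorem}

Put $\gamma=3\beta+2$ and $\rho=4\beta+3$. In \eqref{eq:norm}, we now have $\eta_i=1/(\beta+2)$ and $V_i(\theta)=\cosh^2(\theta/2)$. The speed $k^*$ corresponds to $\lambda_i=2(\beta+2)/\gamma$. Hence
\begin{equation}\label{eq:convex}
P_i'=\Bigl(1-\frac{k_i}{k^*}\Bigr)P_i+\frac{k_i}{k^*}F(P_i,P_{-i}),
\end{equation}
where
\begin{equation}\label{eq:F}
F(x,y)=x+\frac{2}{\gamma x^2}\bigl[(\beta+2)(1-T^2)(1-x)+2T(1+T)\bigr],\qquad T=\tanh\Bigl(\frac\beta2\ln\frac yx\Bigr).
\end{equation}
For $h\ge0$ and $0<\ell\le u$, define
\[
\Psi(h)=\begin{cases}\rho h^2/2,&h\le1/\rho,\\ h-1/(2\rho),&h\ge1/\rho,\end{cases}
\qquad H(\ell,u)=\frac12\ln(\ell u)-\Psi\Bigl(\frac12\ln\frac u\ell\Bigr).
\]
The slope of $\Psi$ lies in $[0,1]$, so $H$ is nondecreasing in each argument. Moreover,
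\begin{equation}\label{eq:H}
\ln\ell\le H(\ell,u)\le\min\Bigl\{\ln u,\ \ln\ell+\frac1{2\rho}\Bigr\}.
\end{equation}
The next lemma, proved in the Appendix, says that upward and downward overshooting take place on opposite sides of the curve $H=0$.

\begin{lemma}\label{lem:sep}
The following hold for every $\beta>0$.
\begin{enumerate}
\item[(a)] If $u>1$, $0<x,y\le u$ and $F(x,y)\ge u$, then $H(x,u)<0$.
\item[(b)] If $0<\ell<1$, $x,y\ge\ell$ and $F(x,y)\le\ell$, then $H(\ell,x)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Let $k_1,k_2\le k^*$. By \eqref{eq:bounds}, $\Lambda\le2\max_i k_i/k^*\le2$. So the equilibrium is locally stable by Proposition \ref{prop:spec} and Theorem \ref{thm:flip}.

Fix an orbit and let $\ell_0=\min\{P_1(0),P_2(0),e^{-1/(2\rho)}\}$. By \eqref{eq:H}, $H(\ell_0,x)\le0$ for all $x\geq\ell_0$. Lemma \ref{lem:sep}(b) then gives $F>\ell_0$ on $[\ell_0,\infty)^2$. On this set, $F(x,y)\le x+C_0$ for some constant $C_0>0$.

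Let $u_0=\max\{P_1(0),P_2(0),1+C_0\}$. If $F(x,y)\ge u_0$ at a point of $[\ell_0,u_0]^2$, then $x\ge1$. This gives $H(x,u_0)\ge0$, contrary to Lemma \ref{lem:sep}(a). By \eqref{eq:convex}, the orbit therefore stays in $[\ell_0,u_0]^2$.

Let $\ell$ and $u$ be the smallest and largest coordinates of points of $\Omega$. Suppose that $u>1$. Some point $P\in\Omega$ has $P_i'=u$ for some $i$. Since $P_i\le u$, \eqref{eq:convex} gives $F(P_i,P_{-i})\ge u$. Hence
\[
H(\ell,u)\le H(P_i,u)<0,
\]
and so $\ell<1$ by \eqref{eq:H}. In the same way, if $\ell<1$, then Lemma \ref{lem:sep}(b) gives $H(\ell,u)>0$, and so $u>1$. Either assumption thus implies both $H(\ell,u)<0$ and $H(\ell,u)>0$. Therefore $u\le1\le\ell$, which means that $\Omega=\{(1,1)\}$.

Finally, if $k_1=k_2=k>k^*$, then $\Lambda=2k/k^*>2$ and the equilibrium is unstable.
\end{proof}

\begin{remark}
The equivalence fails for many identical firms. For $n$ firms with cost $c$, we have $a_i<(1+\beta)/(nc^2)$. The common speed $k=nc^2/(1+\beta)$ thus gives local stability by \eqref{eq:bounds}. Start two firms at a fixed price above $c(2+\beta)/\beta$ and the others at $n^{2/\beta}$. As $n\to\infty$, $g_1$ tends to a negative limit, so $p_1(1)<0$ for large $n$.
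\end{remark}

\subsection{The general case}

Each firm can check the following condition without knowing the number of its rivals or their costs.

\begin{theorem}\label{thm:globaln}
Let $n\ge2$, and let the costs be arbitrary. The equilibrium is globally stable if
\begin{equation}\label{eq:safe}
k_i\le\frac{4(1-\alpha)}{\alpha^3(1+3\alpha)}\,c_i^2,\qquad i=1,\dots,n.
\end{equation}
For every $\alpha$, the condition with its right side multiplied by $8$ does not even guarantee local stability.
\end{theorem}

\begin{proof}
In this proof, stars mark equilibrium values, and vector inequalities are componentwise. Put $f_i=c_i/\alpha$. For given prices of the rivals, let
\[
z_i(x)=\frac{x^{-\beta}}{\sum_{j\neq i}p_j^{-\beta}},\qquad\psi_i(x)=f_i+\frac{c_iz_i(x)}{\beta}-x.
\]
The decreasing function $\psi_i$ has a unique zero $B_i>f_i$, which is the best response. For $x\ge f_i$, its slope has absolute value $1+c_iz_i(x)/x\le1+\alpha z_i(x)$, and this bound decreases in $x$. The map reads
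\[
p_i'=p_i+\omega_i\psi_i(p_i),\qquad \omega_i=\frac{k_i\beta s_i(1-s_i)}{p_i^2}.
\]
If $p_i\ge f_i$, then \eqref{eq:safe} gives
\begin{equation}\label{eq:omega}
\omega_i(1+\alpha^2+\alpha z_i)\le\frac4{1+3\alpha}\bigl[(1+\alpha^2)s_i(1-s_i)+\alpha s_i^2\bigr]\le1.
\end{equation}
Indeed, for fixed $s_i$, the bracket is convex in $\alpha$, at most $1/4$ at $\alpha=0$, and at most $1$ at $\alpha=1$. We deduce three properties.
\begin{enumerate}
\item[(i)] If $p_i<f_i$, then $p_i<p_i'\le p_i+k_ic_i(1+\beta)/p_i^2$. If $p_i\ge f_i$, then $p_i'\ge f_i$.
\item[(ii)] If $f_i\le p_i\le B_i$, then $p_i'\le B_i$.
\item[(iii)] If $f\le p\le p^*$ and $p_i\ge B_i$, then $p_i'\ge B_i$.
\end{enumerate}
The first part of (i) follows from \eqref{eq:g}, and the second from $\omega_i\le1$. For (ii), combine \eqref{eq:omega} with $\psi_i(p_i)\le(B_i-p_i)(1+\alpha z_i)$.

For (iii), note that $z_j^*\le1/z_i^*$ for $j\ne i$, because $s_j^*\le1-s_i^*$. By \eqref{eq:foc},
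\[
\Bigl(\frac{f_j}{p_j^*}\Bigr)^\beta=\Bigl(1+\frac{z_j^*}{1+\beta}\Bigr)^{-\beta}\ge e^{-\alpha z_j^*}\ge1-\frac\alpha{z_i^*}.
\]
Since $f\le p\le p^*$, this gives $z_i\ge z_i^*-\alpha$. Also $B_i\le p_i^*$, so
\[
z_i(B_i)=\frac{\beta(B_i-f_i)}{c_i}\le z_i^*\le z_i+\alpha.
\]
Thus $-\psi_i(p_i)\le(p_i-B_i)(1+\alpha^2+\alpha z_i)$, and \eqref{eq:omega} proves (iii).

We also need a scaling property. If $u>1$ and $p\le up^*$, then $\psi_i(up_i^*)\le(1-u)p_i^*<0$, so $B_i<up_i^*$. Likewise, $0<\ell<1$ and $p\ge\ell p^*$ imply $B_i>\ell p_i^*$.

Fix an orbit. By (i), $p_i(t)\ge\min\{p_i(0),f_i\}$, and the steps taken from below $f_i$ are bounded. Prices above $B_i$ decrease. By (ii) and the scaling property, the orbit therefore stays below a sufficiently large multiple of $p^*$.

If the minimum of $p_i$ on $\Omega$ were less than $f_i$, then by (i) a preimage in $\Omega$ would have a still smaller $i$th coordinate. So $p\ge f$ on $\Omega$.

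Let $u$ be the maximum of all ratios $p_i/p_i^*$ on $\Omega$, and choose $p\in\Omega$ and $i$ with $p_i'=up_i^*$. Suppose that $u>1$. If $p_i\le B_i$, then $p_i'\le B_i<up_i^*$ by (ii). If $p_i>B_i$, then $p_i'<p_i\le up_i^*$. Both are impossible, so $p\le p^*$ on $\Omega$.

Now (iii) applies on $\Omega$. Let $\ell$ be the minimum of the same ratios, and choose $p\in\Omega$ and $i$ with $p_i'=\ell p_i^*$. If $\ell<1$, then either $p_i'\ge B_i>\ell p_i^*$ or $p_i'>p_i\ge\ell p_i^*$, which is again impossible. Hence $\Omega=\{p^*\}$.

At the equilibrium, $k_ia_i=\omega_i(1+c_iz_i^*/p_i^*)\le1$ by \eqref{eq:omega}. So $\Lambda<2$ by \eqref{eq:bounds}, and global stability follows.

For the last claim, choose costs with $s_1^*=1/(5-4\alpha)$, so that $c_1/p_1^*=4\alpha/5$. If $k_1$ is $8$ times the bound \eqref{eq:safe}, then
\[
\Lambda\ge k_1a_1=\frac{2048}{125(1+3\alpha)(5-4\alpha)}>2,
\]
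because $(1+3\alpha)(5-4\alpha)<8$.
\end{proof}

\section{Influence of the Substitutability Degree}

If all speeds are scaled by a common factor, stability is lost when that factor passes $2/\Lambda$. Substitutability is therefore destabilizing when $\Lambda$ increases with $\alpha$ at fixed costs and speeds. Let $\bar s=0.797\ldots$ be the unique solution in $(1/2,1)$ of
\[
(4s-1)\ln\frac s{1-s}=3.
\]

\begin{theorem}\label{thm:share}
Let $n=2$, and let the speeds be arbitrary. If $\max\{s_1,s_2\}\le\bar s$ at the equilibrium, then $\partial\Lambda/\partial\alpha>0$. For every $s\in(\bar s,1)$, there are costs and a value of $\alpha$ at which $s_1=s$ and $\partial\Lambda/\partial\alpha<0$.
\end{theorem}

\begin{proof}
Assume that $s_1\ge s_2$. Write $D=\beta\,\partial/\partial\beta$ and
\[
\zeta=\ln\frac{s_1}{s_2}\ge0,\qquad Z=D\zeta,\qquad Y=s_1Z-1,\qquad L_i=\frac1{1+\beta s_{-i}}.
\]
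Then $\eta_i=s_iL_i$ and $1-\alpha<L_2\le L_1<1$. We have $D\ln s_1=s_2Z$ and $D\ln s_2=-s_1Z$. By \eqref{eq:foc}, $D\ln p_1=L_1Y$ and $D\ln p_2=-L_2(1+s_2Z)$. Differentiating $\zeta=\beta\ln(p_2/p_1)$ now gives
\[
Z=\frac{\zeta+\beta(L_1-L_2)}{1+\beta\eta_1+\beta\eta_2}\ge(1-\alpha)\zeta,\qquad
Y=\frac{s_1\zeta-1-\beta L_2}{1+\beta\eta_1+\beta\eta_2}.
\]
From \eqref{eq:ab}, we obtain
\begin{align*}
D\ln a_1&=\alpha+s_2Z-3L_1Y,\\
D\ln a_2&=\alpha-1-Y+3L_2(1+s_2Z),\\
D\ln(b_1b_2)&=2(1-\alpha)+s_2Z-1-Y+D\ln a_1+D\ln a_2.
\end{align*}
Put $\varepsilon=s_2\zeta/3$. Since $\zeta<s_1/s_2$, we have $0\le\varepsilon<1/3$. The hypothesis $s_1\le\bar s$ says that $s_1\zeta-1\le\varepsilon$. As $\beta L_2>\alpha$, it follows that
\[
Y\le\max\{\varepsilon-\alpha,0\}\le(1-\alpha)\varepsilon.
\]
Together with $s_2Z\ge3(1-\alpha)\varepsilon$, this yields
\[
D\ln a_1\ge\alpha,\qquad D\ln a_2\ge(1-\alpha)(2-\varepsilon),\qquad D\ln(b_1b_2)\ge(1-\alpha)(3-2\varepsilon).
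\]
All three bounds are positive. Expression \eqref{eq:Lambda} has positive partial derivatives in $a_1$, $a_2$ and $b_1b_2$, so $D\Lambda>0$.

For sharpness, fix $s_1=s>\bar s$. Let $\alpha\to0$, choosing the costs for each $\alpha$ by Proposition \ref{prop:unique}. Then $L_i\to1$ and $Z\to\zeta$, so the three logarithmic derivatives stay bounded. Moreover,
\[
\frac{a_2}{a_1}=\frac{L_2}{L_1}\Bigl(\frac{s_2}{s_1}\Bigr)^{2/\beta}\to0,\qquad\frac{b_1b_2}{a_1^2}\to0.
\]
By \eqref{eq:Lambda}, $\Lambda/a_1$ is a smooth positive function of these two ratios near $(0,0)$. Hence $D\ln\Lambda$ has the same limit as $D\ln a_1$, namely $3-(4s-1)\zeta<0$.
\end{proof}

We next compare the regions $\mathcal K(\alpha)=\{k\in(0,\infty)^n:\Lambda<2\}$ over the whole range of $\alpha$. This extends Proposition 5 of \cite{LL} and supplies a converse to the extension.

\begin{proposition}\label{prop:nested}
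Fix $n\ge2$ and the costs. Then $\mathcal K(\alpha_2)\subseteq\mathcal K(\alpha_1)$ for all $0<\alpha_1<\alpha_2<1$ if and only if all costs are equal. In that case, the inclusions are strict.
\end{proposition}

\begin{proof}
If all costs equal $c$, then $s_i=s=1/n$, and the common price $p$ decreases in $\beta$ by \eqref{eq:foc}. The eigenspaces of $M$ are the line through $(1,\dots,1)$ and its orthogonal complement. The corresponding eigenvalues are
\[
\frac{cs}{p^3}\bigl(1+\beta(1-s)\bigr),\qquad \frac{cs}{p^3}\Bigl(1+\beta+\frac{\beta s}{n-1}\Bigr).
\]
Both increase strictly. So $M(\alpha_2)-M(\alpha_1)$ is positive definite, and $\Lambda$ increases strictly for all speeds.

Conversely, suppose that the regions are nested and that $c_1=\min_ic_i<\max_ic_i=c_n$. The supremum of $k_n$ over $\mathcal K(\alpha)$ is $2/a_n$, as one sees from \eqref{eq:bounds} and by letting the other speeds tend to $0$. So $a_n$ is nondecreasing in $\beta$.

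Let $\beta\to\infty$. Since $a_n<(1+\beta)s_n/c_n^2$, we have $s_n\ge C_0/\beta$ for some $C_0>0$. Then $(p_1/p_n)^\beta=s_n/s_1\ge C_0/\beta$, which gives $\liminf p_1\ge c_n$. Hence $\beta(1-s_1)=c_1/(p_1-c_1)$ is bounded.

For $j\ge2$, it follows that $s_j=O(1/\beta)$ and $p_j=c_j(1+O(1/\beta))$. Since $(p_j/p_n)^\beta=s_n/s_j$ is bounded away from zero, $c_j=c_n$. By uniqueness, $s_n=(1-s_1)/(n-1)$. Therefore
\[
p_1=p_n\Bigl(\frac{s_n}{s_1}\Bigr)^{1/\beta}=c_n\Bigl(1-\frac{\ln\beta}\beta+O(1/\beta)\Bigr),\qquad
a_n=\frac{c_1\,(1+O(1/\beta))}{(n-1)c_n^2(p_1-c_1)}.
\]
Thus $a_n$ has a finite limit and exceeds it for all large $\beta$. This is impossible for a nondecreasing function.
\end{proof}

\section{Numerical Examples}

We apply the formulas above to two experiments of \cite{LL}. The decimals are rounded, and no proof depends on them.

Figure 5 of \cite{LL} uses $k_1=k_2=1$ and $c_1=c_2=0.2$, and a 2-cycle is seen to appear at $\alpha=0.553372$. This value agrees with the solution of $k^*=1$. By Theorem \ref{thm:global}, every positive initial point is attracted to the equilibrium for all $\alpha$ up to and including that solution. By Theorem \ref{thm:flip}, it is a supercritical period-doubling point.

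Figure 9 of \cite{LL} uses $\alpha=1/2$, $k_1=6$ and $k_2=12$. The transition along $c_1=0.9$ was interpreted there as a Neimark--Sacker bifurcation of the equilibrium, which Proposition \ref{prop:spec} excludes. With $z=p_1/p_2$, the equilibria on this line satisfy $p_1=0.9(2+1/z)$ and $c_2=p_2/(2+z)$. We find $\Lambda=2$ at $z\approx1.634$, that is, at $c_2\approx0.396$. At this point, Lemma \ref{lem:C} gives $C\approx17$, which corresponds to a supercritical period-doubling bifurcation.

\section{Concluding Remarks}

In this paper, we extended the local stability conditions of Li and Li \cite{LL} to every substitutability degree and to any number of heterogeneous firms. Expressing the Jacobian through revenue shares removed the need for a closed form of the equilibrium. For two identical firms, we proved that the local threshold is also the global one. This can fail when the costs are very unequal or the firms are numerous. We also found the sharp bound on revenue shares under which substitutability destabilizes a duopoly.

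For heterogeneous firms, our global conditions are only sufficient. In particular, we have not decided whether local stability implies global stability in a duopoly with identical costs when one of the two speeds exceeds $k^*$. Our exclusion of Neimark--Sacker bifurcations concerns the equilibrium only, and it is compatible with those observed on 2-cycles in \cite{AEP,LL}.

\section*{Appendix}

We prove Lemma \ref{lem:sep}. The cancellations below come from the identities
\begin{equation}\label{eq:id}
\gamma=(\beta+2)+2\beta,\qquad\tfrac12(\beta+2)\rho=\tfrac32\gamma+2\beta^2+\beta.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:sep}(a)}

Put $h=\frac12\ln(u/x)$. If $h=0$, then $x>1$ and $T\le0$, so $F(x,y)<u$. Hence $h>0$.

Let $T_h=\tanh(\beta h)$, so that $T\le T_h$. By \eqref{eq:F}, the hypothesis implies
\[
\gamma x^3e^h\sinh h\le(\beta+2)\max\{1-x,0\}+2T_h(1+T_h).
\]
Suppose that $H(x,u)\ge0$. This means that $x\ge e^{-\xi}$, where $\xi=h-\Psi(h)>0$. Then
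\begin{equation}\label{eq:A1}
\gamma e^{h-3\xi}\sinh h\le(\beta+2)(1-e^{-\xi})+2T_h(1+T_h).
\end{equation}
We show that \eqref{eq:A1} is false.

\emph{Case 1: $h\le1/\rho$.} We claim that
\begin{equation}\label{eq:A2}
\gamma e^{h-3\xi}\sinh h>(\beta+2)(1-e^{-\xi})+2\beta h(1+\beta h).
\end{equation}
Put $v=\rho h/2\le1/2$, so that $\xi=h(1-v)$. Then
\begin{align*}
e^{h-3\xi}\sinh h&\ge h(1-2h+3hv),\\
1-e^{-\xi}&\le\xi-\frac{\xi^2}2+\frac{\xi^3}6\le h\Bigl(1-v-\frac h2+hv+\frac{h^2}6\Bigr).
\end{align*}
By \eqref{eq:id}, the left side of \eqref{eq:A2} minus its right side is therefore at least
\[
h\Bigl[(8\beta+4)hv-\frac{\beta+2}6h^2\Bigr].
\]
This is positive because $v>3h/2$. Since $T_h\le\beta h$, inequality \eqref{eq:A2} contradicts \eqref{eq:A1}.

\emph{Case 2: $h>h_0:=1/\rho$.} For $r\geq0$, put $S=\tanh r$ and $\varphi(r)=3r-2S(1+S)$. From $S\le r$, we get $\varphi(r)\ge r-2r^2$.

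We also have $\varphi(r)\ge1/8$ for $r\ge1/4$. Indeed, $\tanh(1/4)>1/5$. For $1/5\le S\le1/2$, the inequality $r\ge S+S^3/3$ gives $\varphi\ge S(1-S)^2\ge1/8$. For $S\ge1/2$, we have
\[
\frac{d\varphi}{dr}=(2S-1)(2S^2+2S-1)\ge0.
\]

The function $r-2r^2$ increases on $[0,1/4]$ to the value $1/8$. With $r_0=\beta h_0<1/4$, it follows that $\varphi(\beta h)\ge r_0-2r_0^2$. Equivalently,
\[
2T_h(1+T_h)\le2r_0(1+r_0)+3\beta(h-h_0).
\]
For $h\ge h_0$, the number $\xi=h_0/2$ is constant. The left side of \eqref{eq:A1} thus has derivative $\gamma e^{2h-3\xi}>3\beta$. Together with \eqref{eq:A2} at $h_0$, these facts contradict \eqref{eq:A1}. \qed

\subsection*{Proof of Lemma \ref{lem:sep}(b)}

Put $h=\frac12\ln(x/\ell)$ and $S=-T$, so that $S\le\beta h$. Let
\[
A=e^{-h}\sinh h=\frac{1-e^{-2h}}2\ge\frac h{1+2h}.
\]
By \eqref{eq:F}, the hypothesis reads
\begin{equation}\label{eq:B1}
\gamma x^3A\le(\beta+2)(1-S^2)(x-1)+2S(1-S).
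\end{equation}
If $h=0$, the right side is negative and the left side is zero. Hence $h>0$.

For $0<r<1$, we have $\gamma-2(1-r^2)(\beta+2r)>2-4r(1-r^2)>0$. If also $r\le\beta h$, then $A\ge r/(\beta+2r)$. Thus
\begin{equation}\label{eq:B2}
\gamma A>2r(1-r^2)\qquad\text{whenever }0<r<1\text{ and }r\le\beta h.
\end{equation}

\emph{Step 1: $x>1$.} Suppose that $x\le1$. The right side of \eqref{eq:B1} is positive, so $S>0$. It equals $2S(1-S)(1-\varepsilon)$, where
\[
\varepsilon=\frac{(\beta+2)(1+S)(1-x)}{2S}\in[0,1).
\]
Since $1-x\le\varepsilon S/(1+S)$, we have $x\ge1/(1+S)$ and $x^2\ge1-2(1-x)\ge1-\varepsilon$. Now \eqref{eq:B2} with $r=S$ gives $\gamma x^3A>2S(1-S)(1-\varepsilon)$, contrary to \eqref{eq:B1}.

\emph{Step 2: $\gamma h<\beta+2$.} Let $r=\min\{\beta h,1/2\}$. By Step 1 and \eqref{eq:B1},
\begin{equation}\label{eq:B3}
\gamma x^3A\le(\beta+2)(x-1)+2r(1-r).
\end{equation}
We have $x^3\ge1+3(x-1)$, and $\gamma A>2r(1-r)$ by \eqref{eq:B2}. So \eqref{eq:B3} forces $3\gamma A<\beta+2$. In particular, $A<1/3$, and hence $h<1$. Then $h\le(1+2h)A<3A$, which proves the claim.

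\emph{Step 3: conclusion.} Since $\ell<1<x$, we can write $\ln x=h(1+v)$ with $-1<v<1$. By the convexity of $\sinh$ on $[0,\infty)$,
\[
x-1=2\sqrt x\,\sinh\bigl(\tfrac12\ln x\bigr)\le\sqrt x\,(1+v)\sinh h.
\]
Let $m(h)=r(1-r)/(\beta h)$. This equals $1-\beta h$ for $\beta h\le1/2$ and $1/(4\beta h)$ otherwise, so it is nonincreasing and at most $1$.

Divide \eqref{eq:B3} by $\sqrt x\sinh h$. Using $\sinh h\ge h$ and $x^{5/2}e^{-h}\ge1+\frac32h+\frac52hv$, we obtain
\begin{equation}\label{eq:B4}
\Theta(h,v):=\gamma\Bigl(1+\frac32h+\frac52hv\Bigr)-(\beta+2)(1+v)-2\beta m(h)e^{-h(1+v)/2}\le0.
\end{equation}
The function $\Theta$ is concave in its second argument. By Step 2,
\[
\Theta(h,-1)\ge\beta+2-\gamma h>0.
\]
For any $0<h\le2/\rho$, we have $m(h)=1-\beta h$, and
\[
m(h)e^{-h/2}\le1-\beta h-\frac h2+\frac{\beta h^2}2+\frac{h^2}8.
\]
With \eqref{eq:id}, this gives
\[
\Theta\Bigl(h,\frac{\rho h}2\Bigr)\ge h^2\Bigl(\frac54\gamma\rho-\beta^2-\frac\beta4\Bigr)>0.
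\]
The function $\Theta(h,1)$ is increasing in $h$. Hence $\Theta(h,1)\ge\Theta(2/\rho,1)>0$ for $h\ge2/\rho$.

By concavity, $\Theta(h,\cdot)$ is positive on $[-1,\min\{1,\rho h/2\}]$. Since $-1<v<1$, inequality \eqref{eq:B4} forces $v>\rho h/2$. Therefore
\[
H(\ell,x)=hv-\Psi(h)>\frac{\rho h^2}2-\Psi(h)\ge0,
\]
as required. \qed

\begin{thebibliography}{99}

\bibitem{ANP} A.~Agliari, A.~K.~Naimzada, and N.~Pecora. Nonlinear dynamics of a Cournot duopoly game with differentiated products. \emph{Applied Mathematics and Computation}, 281:1--15, 2016.

\bibitem{AEP} E.~Ahmed, A.~A.~Elsadany, and T.~Puu. On Bertrand duopoly game with differentiated goods. \emph{Applied Mathematics and Computation}, 251:169--179, 2015.

\bibitem{AJ} J.~Andaluz and G.~Jarne. Stability of vertically differentiated Cournot and Bertrand-type models when firms are boundedly rational. \emph{Annals of Operations Research}, 238:1--25, 2016.

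\bibitem{Bertrand} J.~Bertrand. Th\'eorie math\'ematique de la richesse sociale. \emph{Journal des Savants}, pages 499--508, 1883.

\bibitem{BCKS} G.~I.~Bischi, C.~Chiarella, M.~Kopel, and F.~Szidarovszky. \emph{Nonlinear Oligopolies: Stability and Bifurcations}. Springer, 2010.

\bibitem{Cournot} A.~A.~Cournot. \emph{Recherches sur les Principes Math\'ematiques de la Th\'eorie des Richesses}. Hachette, 1838.

\bibitem{Cull} P.~Cull. Population models: stability in one dimension. \emph{Bulletin of Mathematical Biology}, 69:989--1017, 2007.

\bibitem{FG} L.~Fanti and L.~Gori. The dynamics of a Bertrand duopoly with differentiated products and bounded rational firms revisited. MPRA Paper 33268, 2011.

\bibitem{KL} M.~R.~S.~Kulenovi\'c and G.~Ladas. \emph{Dynamics of Second Order Rational Difference Equations}. Chapman \& Hall/CRC, 2002.

\bibitem{Kuz} Y.~A.~Kuznetsov. \emph{Elements of Applied Bifurcation Theory}. Springer, third edition, 2004.

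\bibitem{LL} X.~Li and B.~Li. A Bertrand duopoly game with differentiated products reconsidered. arXiv:2301.01007, 2023.

\bibitem{MR} P.~Milgrom and J.~Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58:1255--1277, 1990.

\bibitem{NS} V.~Nocke and N.~Schutz. Multiproduct-firm oligopoly: an aggregative games approach. \emph{Econometrica}, 86:523--557, 2018.

\bibitem{NS2} V.~Nocke and N.~Schutz. Oligopoly, complementarities, and transformed potentials. CRC TR 224 Discussion Paper 644, 2025.

\bibitem{Puu} T.~Puu. Chaos in duopoly pricing. \emph{Chaos, Solitons \& Fractals}, 1:573--581, 1991.

\end{thebibliography}

\end{document}
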